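# Optimal Randomized Proximal Splitting for a Convex plus a Strongly Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chari, Jang, Ryu, and Açıkmeşe (2026) showed that $2N$ proximal calls reduce the squared distance to the minimizer of a convex plus a $\mu$-strongly convex function to $R^2/(1+4N^2\mu^2)$, where $R$ is the initial primal-dual distance. They also showed that no deterministic method improves the leading constant $4$. We present a randomized method that makes at most $2N$ calls in expectation and raises this constant to $9/2$ for the mean squared distance. A matching lower bound shows that $9/2$ is optimal. When the budget must be respected on every run, we determine the randomized minimax error exactly for every budget. It is attained with one coin flip.

## 1 Introduction

We study the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)+g(x),\tag{1}
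$$

where $f$ and $g$ are closed, proper, and convex, and $g$ is $\mu$-strongly convex with $\mu>0$. The functions are accessed only through their proximal operators, as in Douglas–Rachford and Peaceman–Rachford splitting [12]. Our upper bounds also cover the inclusion

$$
0\in(\mathbb A+\mathbb B)x,\tag{2}
$$

where $\mathbb A,\mathbb B$ are maximal monotone, $\mathbb B$ is $\mu$-strongly monotone, and resolvents replace proximal operators.

Chambolle and Pock [5] and Davis and Yin [8] obtained an $\mathcal O(1/N^2)$ rate for the squared distance to the solution. Chari, Jang, Ryu, and Açıkmeşe [6] gained a factor of four with Fast Douglas–Rachford splitting (FDR). After $2N$ proximal calls, its output $\hat x$ satisfies

$$
\|\hat x-x_\star\|^2\le\frac{R^2}{1+4N^2\mu^2},\qquad R^2=\|x_0-x_\star\|^2+\|u_0-u_\star\|^2,
$$

where $(x_0,u_0)$ is the starting pair and $(x_\star,u_\star)$ is a primal-dual solution. They proved that the constant $4$ is optimal for deterministic methods. Their resisting-oracle argument does not apply to randomized methods.

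**Contributions.** First, we give a randomized method that makes at most $2N$ calls in expectation, never makes more than $3N-1$, and satisfies

$$
\mathbb E\|\hat x-x_\star\|^2\le\frac{R^2}{(\frac92N^2-1)\mu^2}.
$$

With a different stepsize schedule, it makes exactly $M$ calls and satisfies

$$
\mathbb E\|\hat x-x_\star\|^2\le\frac{R^2}{\big(\sqrt{1+\mu^2/4}+(M-\frac12)\mu\big)^2}.
$$

Second, we prove lower bounds for all randomized methods, including those that stop adaptively. The constant $9/2$ is optimal for budgets that hold in expectation. The second bound is exactly optimal for budgets that hold on every run, for all $M$ and $\mu$. For every $M\ge2$, it is strictly better than any dimension-free guarantee of a deterministic method.

### 1.1 Notation and preliminaries

For a subspace $W$, let $\Pi_W$ be the orthogonal projector onto $W$ and $\iota_W$ its indicator function. For closed, proper, convex $\phi$ and $\gamma>0$,

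$$
y=\operatorname{prox}_{\gamma\phi}(z)\iff (z-y)/\gamma\in\partial\phi(y).
$$

We index the two functions by $c\in\{0,1\}$:

$$
\phi_0=g,\quad\mu_0=\mu,\qquad\phi_1=f,\quad\mu_1=0.
$$

Thus $\partial\phi_c$ is $\mu_c$-strongly monotone. A *primal-dual solution* is a pair $(x_\star,u_\star)$ with $(-1)^cu_\star\in\partial\phi_c(x_\star)$ for $c=0,1$. As in [6], we assume that one exists. Throughout,

$$
\sigma=\sqrt{1+\mu^2/4},\qquad\rho_k=\sigma+(k-\tfrac12)\mu .
$$

Note that $\rho_0\rho_1=1$, $0<\rho_0<1$, and $\rho_1=\rho_0+\mu$.

### 1.2 Budgets and performance measures

A *randomized method* knows $\mu$ and $(x_0,u_0)$ and draws a seed independently of $(f,g)$. At each step, it either calls $\operatorname{prox}_{\gamma\phi_c}(z)$ for a triple $(c,\gamma,z)$ of its choice, or stops and outputs a point $\hat x$. Every choice is a measurable function of the inputs, the seed, and the previous answers. Let $\tau$ be the number of calls.

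For a class of methods, the *minimax error* is

$$
\sup_{d\ge1}\ \inf_{\text{methods on }\mathbb R^d}\ \sup\ \frac{\mathbb E\|\hat x-x_\star\|^2}{R^2}.
$$

The inner supremum is over instances of (1), starting pairs, and primal-dual solutions with $R>0$. We denote this quantity by

- $\mathcal E_{\rm det}(M)$ for deterministic methods with $\tau\le M$;
- $\mathcal E_{\rm fix}(M)$ for randomized methods with $\tau\le M$ on every run;
- $\mathcal E_{\rm avg}(M)$ for randomized methods with $\mathbb E\tau\le M$ on every instance.

For deterministic methods, the two kinds of budget coincide. The results of [6] give the following.

**Fact 1** ([6, Theorems 1 and 3]). *For every integer $N\ge1$,*

$$
\frac1{(1+2N\mu)^2}\le\mathcal E_{\rm det}(2N)\le\frac1{1+4N^2\mu^2}.
$$

### 1.3 Prior works

The closest work is [6]. We use its iteration and a rescaled form of its Lyapunov function, and we change the stepsizes, the first call, and the stopping rule. Briceño-Arias and Roldán [2] and Briceño-Arias, Roldán, and Taylor [3] optimize the linear rates of related splitting methods under smoothness assumptions, which we do not make.

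Grimmer, Shu, and Wang [11] recently showed that a single coin flip improves on every fixed-step method for reducing the gradient norm of a smooth convex function. Returning an iterate sampled according to the weights of a descent inequality is familiar from Ghadimi and Lan [10]. Here we choose those weights to optimize the tradeoff between error and expected cost.

Lower bounds that split a chain between two functions appear in Arjevani and Shamir [1], Woodworth and Srebro [13], and [6]. The bounds in [13] cover randomized proximal methods, for function values and up to constant factors. Our pair of block-diagonal reflections has the shape of the factorization of Cantero, Moral, and Velázquez [4]. To treat randomized methods, we average over a random instance, following Yao [14]. We condition a Haar rotation on the queries as in the block Krylov reduction of Chewi et al. [7]; see also [9]. We prove the version needed here.

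## 2 Randomized Fast Douglas–Rachford Splitting

A *schedule* of length $n\ge1$ is a sequence $a_1,\dots,a_{n+1}$ with

$$
a_1\le\rho_1,\qquad a_{n+1}=\mu,\qquad a_k>\mu\ \text{ and }\ a_{k+1}\le a_k+\mu\quad(1\le k\le n).
$$

Its weights are

$$
\beta_k=a_k^2-(a_{k+1}-\mu)^2\ge0\quad(1\le k\le n),\qquad B=\sum_{k=1}^n\beta_k>0.
$$

Randomized Fast Douglas–Rachford splitting (RFDR) first draws $c_1\in\{0,1\}$ and $\tau\in\{1,\dots,n\}$ independently, with

$$
\mathbb P(c_1=0)=\frac{a_1}{2a_1-\mu},\qquad\mathbb P(\tau=k)=\frac{\beta_k}{B}.
$$

Set $c_{k+1}=1-c_k$, $s_k=(-1)^{c_k}$, and $r_k=a_k-\mu_{c_k}$. For $k=1,\dots,\tau$, the method computes

$$
\begin{aligned}
x_k&=\operatorname{prox}_{\phi_{c_k}/r_k}\big(x_{k-1}+s_ku_{k-1}/r_k\big),\\
u_k&=u_{k-1}+s_kr_k(x_{k-1}-x_k),
\end{aligned}\tag{RFDR}
$$

and it outputs $x_\tau$. The index $k$ counts individual proximal calls.

We use two schedules. For $1\le k\le n$, they are

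$$
\text{ramp:}\quad a_k=\rho_k,\qquad\qquad\text{tent:}\quad a_k=\min\{\rho_k,\ (n+2-k)\mu\}.
$$

For the tent of length $n$, we write $B_n$ for $B$ and $M_n$ for $\mathbb E\tau$.

**Theorem 1.** *Let $(x_\star,u_\star)$ be a primal-dual solution of (1). For every schedule, RFDR satisfies*

$$
\mathbb E\|x_\tau-x_\star\|^2\le\frac{\|x_0-x_\star\|^2+\|u_0-u_\star\|^2}{B}.
$$

*Moreover:*

*(a) The ramp of length $M$ has $\tau=M$ and $B=\rho_M^2$.*

*(b) For every integer $N\ge1$, the tent of length $3N-1$ has $\mathbb E\tau\le2N$ and $B\ge(\frac92N^2-1)\mu^2$.*

**Discussion.** FDR is the same recursion with $c_1=0$, $\tau=2N$, and $a_k=1/(2N\mu)+k\mu$. The ramp improves its bound for all $N$ and $\mu$, because

$$
\rho_{2N}^2=1+4N^2\mu^2+(4N-1)\mu\rho_0 .
$$

Neither the coin nor the stepsizes of the ramp depend on $M$, so its budget need not be chosen in advance.

For large $n$, the tent decreases the stepsize $1/r_k$ for about $n/2$ calls and then increases it again. Each call in the second half contributes a positive weight, and the weights sum to about $n^2\mu^2/2$. Averaging the iterates with these weights would cost all $n$ calls. Sampling one of them gives the same guarantee at an expected cost of about $2n/3$. This is the source of the constant $9/2$.

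The proof uses only monotonicity, so Theorem 1 also holds for (2).

### 2.1 Proof of Theorem 1

For the analysis, run the recursion through $k=n$ regardless of $\tau$. Define

$$
\xi_k=x_k-x_\star,\qquad\mathcal V_k=\|r_{k+1}\xi_k+s_{k+1}(u_k-u_\star)\|^2\qquad(0\le k\le n).
$$

*Step 1: the initial value.* The probabilities of the coin make the cross terms cancel:

$$
\begin{aligned}
\mathbb E\mathcal V_0&=\frac{a_1}{2a_1-\mu}\|(a_1-\mu)\xi_0+(u_0-u_\star)\|^2+\frac{a_1-\mu}{2a_1-\mu}\|a_1\xi_0-(u_0-u_\star)\|^2\\
&=a_1(a_1-\mu)\|\xi_0\|^2+\|u_0-u_\star\|^2 .
\end{aligned}
$$

Since $a_1(a_1-\mu)\le\rho_1\rho_0=1$, we obtain $\mathbb E\mathcal V_0\le R^2$.

*Step 2: descent.* Let $1\le k\le n$. The optimality condition of the proximal step gives $s_ku_k\in\partial\phi_{c_k}(x_k)$. We also have $s_ku_\star\in\partial\phi_{c_k}(x_\star)$. Hence

$$
w_k:=s_k(u_k-u_\star)-\mu_{c_k}\xi_k\quad\text{satisfies}\quad\langle w_k,\xi_k\rangle\ge0 .
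$$

The update of $u_k$ says that $r_kx_k+s_ku_k=r_kx_{k-1}+s_ku_{k-1}$, so

$$
\mathcal V_{k-1}=\|r_k\xi_k+s_k(u_k-u_\star)\|^2=\|a_k\xi_k+w_k\|^2 .
$$

Since $s_{k+1}=-s_k$ and $\mu_{c_k}+\mu_{c_{k+1}}=\mu$,

$$
\mathcal V_k=\|(a_{k+1}-\mu)\xi_k-w_k\|^2 .
$$

Subtracting gives

$$
\mathcal V_{k-1}-\mathcal V_k=\beta_k\|\xi_k\|^2+2(a_k+a_{k+1}-\mu)\langle w_k,\xi_k\rangle\ge\beta_k\|\xi_k\|^2 .
$$

*Step 3: sampling.* The iterates are independent of $\tau$, and $\mathcal V_n\ge0$. Therefore

$$
\mathbb E\|\xi_\tau\|^2=\frac1B\sum_{k=1}^n\beta_k\,\mathbb E\|\xi_k\|^2\le\frac{\mathbb E\mathcal V_0}{B}\le\frac{R^2}B .
$$

For the ramp, $\beta_k=0$ for $k<M$ and $\beta_M=\rho_M^2$, which proves (a). For the tent we use the following computation, proved in Appendix A.

**Lemma 1.** *For the tent of length $n$, put $\alpha=a_1/\mu-1$. Let $j$ be the largest index in $\{1,\dots,n\}$ with $j+\alpha\le n+2-j$, and set*

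$$
p=j+\alpha,\qquad\lambda=n+1-j,\qquad T=p+\lambda=n+1+\alpha,\qquad\Psi=\lambda p^2+\tfrac13\lambda(\lambda^2-1).
$$

*Then $0<\alpha<1/\mu$ and $-1<p-\lambda\le1$. Moreover,*

$$
B_n=\mu^2(p^2+\lambda^2-1)\ge\mu^2\Big(\frac{T^2}2-1\Big),\qquad n+1-M_n=\frac{\mu^2\Psi}{B_n}\ge\frac T3,\qquad\Psi\le\frac{T^3}6 .
$$

For $n=3N-1$ we have $T\ge3N$, and (b) follows. ∎

## 3 Matching lower bound

A hard instance for randomized methods must work whichever function is called first and whenever the method stops. We first build such instances for methods whose iterates stay in the span of the previous answers. We then remove the span restriction by a random rotation. The starting pair is $(x_0,u_0)=(0,0)$ throughout.

### 3.1 Quadratic instances and the span condition

A *quadratic instance* consists of orthogonal projectors $P_0,P_1$ and vectors $b_c\in\operatorname{ran}P_c$. It defines

$$
\phi_c(x)=\iota_{\operatorname{ran}P_c}(x)+\frac{\mu_c}2\|x\|^2-\langle b_c,x\rangle,\qquad\operatorname{prox}_{\gamma\phi_c}(z)=\frac{P_cz+\gamma b_c}{1+\gamma\mu_c}.\tag{3}
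$$

For $x\in\operatorname{ran}P_c$, we have $\partial\phi_c(x)=\mu_cx-b_c+\ker P_c$. Hence $(x_\star,u_\star)$ is a primal-dual solution exactly when

$$
P_cx_\star=x_\star\quad\text{and}\quad P_c\big(\mu_cx_\star-(-1)^cu_\star\big)=b_c\qquad(c=0,1).\tag{4}
$$

Let $c_1,c_2,\dots\in\{0,1\}$ be any order of calls, not necessarily alternating. Define

$$
K_0=\{0\},\qquad K_k=K_{k-1}+P_{c_k}K_{k-1}+\mathbb Rb_{c_k}.
$$

By (3), a method satisfying the proximal span condition of [6] can only output points of $K_k$ after $k$ calls. The next theorem lets us prescribe lower bounds on the resulting errors for all $k$ at once.

**Theorem 2.** *Let $n\ge1$ and $0<J_0<J_1<\dots<J_n$. There is a quadratic instance on $\mathbb R^{2n}$ with a primal-dual solution satisfying*

$$
\|x_\star\|^2+\|u_\star\|^2=\frac{\sigma^2}{J_0}+\frac{\mu^2}{4(J_1-J_0)}+\sum_{k=2}^n\frac{\mu^2}{J_k-J_{k-1}},\tag{5}
$$

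*such that $\operatorname{dist}(x_\star,K_k)^2\ge1/J_k$ for every order of calls and every $0\le k\le n$.*

### 3.2 Proof of Theorem 2

Let $L\ge1$, let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$, and let $t,\nu,q_1,\dots,q_L>0$. Put

$$
x_\star=te_0,\qquad v=\sum_{i=1}^Lq_ie_i,\qquad b=\nu x_\star-q_1e_1,\qquad h=\frac{e_0}t+\nu\sum_{i=1}^L\frac{(-1)^{i+1}}{q_i}e_i .
$$

Let $v_i=q_ie_i+q_{i+1}e_{i+1}$ for $1\le i<L$, and let $v_L=q_Le_L$. With sums over $1\le i\le L$, define

$$
G=I-2\sum_{i\text{ even}}\frac{v_iv_i^\top}{\|v_i\|^2},\qquad S=I-2\sum_{i\text{ odd}}\frac{v_iv_i^\top}{\|v_i\|^2}.
$$

Finally, define the nested subspaces

$$
H_\ell=\operatorname{span}\{e_0,\dots,e_\ell\}\cap h^\perp\qquad(0\le\ell\le L).
$$

In particular, $H_0=\{0\}$.

**Lemma 2.** *The matrices $G$ and $S$ are symmetric and orthogonal, and both fix $x_\star$. Furthermore:*

*(i) $Sv=-v$ and $\frac12(I+G)(\nu x_\star-v)=b\in H_1$.*

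*(ii) $GH_\ell=H_\ell$ for odd $\ell$, and $SH_\ell=H_\ell$ for even $\ell$.*

*(iii) $\operatorname{dist}(x_\star,H_\ell)^{-2}=t^{-2}+\nu^2\sum_{i=1}^\ell q_i^{-2}$.*

*Proof.* The vectors $v_i$ with indices of one parity have disjoint supports and are orthogonal to $e_0$. This gives the first assertion.

For (i), use $v=\sum_{i\text{ odd}}v_i=q_1e_1+\sum_{i\text{ even}}v_i$, $Ge_1=e_1$, and $\langle h,b\rangle=\nu-\nu=0$.

For (ii), the matrix in question involves only indices $i\ne\ell$. If $i<\ell$, then $\langle h,v_i\rangle=0$, so $v_i\in H_\ell$. If $i>\ell$, then $v_i\perp H_\ell$. The matrix therefore maps $H_\ell$ into itself, and it is invertible.

For (iii), note that $H_\ell$ is a hyperplane of $\operatorname{span}\{e_0,\dots,e_\ell\}$. Its normal is the truncation of $h$ to these coordinates, whose inner product with $x_\star$ is $1$. ∎

We now use $S$ as a symmetry that exchanges the data of the two functions. Take $L=2n-1$, $\nu=\mu/2$, and

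$$
P_0=\tfrac12(I+G),\qquad b_0=b,\qquad P_1=SP_0S,\qquad b_1=Sb,\qquad u_\star=\tfrac\mu2x_\star+v .
$$

Both projectors fix $x_\star$. By Lemma 2(i),

$$
P_0(\mu x_\star-u_\star)=P_0(\nu x_\star-v)=b_0,\qquad P_1u_\star=SP_0(\nu x_\star-v)=b_1 .
$$

Thus (4) holds.

We claim that $K_k\subseteq S^{c_k}H_{2k-1}$ for $1\le k\le n$, and we argue by induction. First, $K_{k-1}\subseteq H_{2k-2}$. This is trivial for $k=1$. For $k\ge2$, it follows from

$$
K_{k-1}\subseteq S^{c_{k-1}}H_{2k-3}\subseteq S^{c_{k-1}}H_{2k-2}=H_{2k-2}.
$$

Next, $H_{2k-2}=S^{c_k}H_{2k-2}\subseteq S^{c_k}H_{2k-1}$. By Lemma 2, the last subspace contains $b_{c_k}$ and is invariant under $P_{c_k}$. This proves the claim.

Since $S$ is orthogonal and fixes $x_\star$, it follows that

$$
\operatorname{dist}(x_\star,K_k)\ge\operatorname{dist}(x_\star,H_{2k-1})\qquad(1\le k\le n).
$$

Now choose

$$
t^2=\frac1{J_0},\qquad q_1^2=\frac{\mu^2}{4(J_1-J_0)},\qquad q_{2k-2}^2=q_{2k-1}^2=\frac{\mu^2}{2(J_k-J_{k-1})}\quad(2\le k\le n).
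$$

Then $\operatorname{dist}(x_\star,K_0)^2=1/J_0$, and Lemma 2(iii) gives $\operatorname{dist}(x_\star,H_{2k-1})^2=1/J_k$. Finally, $x_\star\perp v$, so $\|x_\star\|^2+\|u_\star\|^2=\sigma^2t^2+\sum_iq_i^2$. This is (5). ∎

### 3.3 Extension using a random rotation

We now state the lower bound for arbitrary randomized methods.

**Theorem 3.** *Let $\mu>0$.*

*(a) For every integer $M\ge1$,*

$$
\mathcal E_{\rm fix}(M)=\frac1{\big(\sqrt{1+\mu^2/4}+(M-\frac12)\mu\big)^2}.
$$

*(b) For every integer $n\ge4+2/\mu$, the tent of length $n$ is exactly optimal for its expected cost: $\mathcal E_{\rm avg}(M_n)=1/B_n$.*

*(c) For every integer $N\ge2+1/\mu$,*

$$
\frac{6N\mu}{(1+3N\mu)^3}\le\mathcal E_{\rm avg}(2N)\le\frac1{(\frac92N^2-1)\mu^2}.
$$

*In particular, $\mathcal E_{\rm avg}(2N)\sim1/(\frac92N^2\mu^2)$ as $N\to\infty$.*

The proof hides an instance among many copies of its projectors. Fix an integer $n\ge1$ and a quadratic instance on $\mathbb R^m$ with primal-dual solution $(x_\star,u_\star)$. Let $D>2n$ and $d=mD$. Identify $\mathbb R^d$ with $\mathbb R^{m\times D}$ under the Frobenius inner product. For a fixed unit vector $\omega\in\mathbb R^D$, set

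$$
\bar P_cX=P_cX,\qquad\bar b_c=b_c\omega^\top,\qquad\bar x_\star=x_\star\omega^\top,\qquad\bar u_\star=u_\star\omega^\top .
$$

Let $U$ be a Haar-distributed orthogonal map of $\mathbb R^d$. The *rotated instance* has projectors $U\bar P_cU^\top$ and vectors $U\bar b_c$. By (4), it has the primal-dual solution $(U\bar x_\star,U\bar u_\star)$. Hence $R^2=\|x_\star\|^2+\|u_\star\|^2$ for every $U$.

**Lemma 3.** *Run a randomized method with $\tau<\infty$ almost surely on the rotated instance. Let $K_k\subseteq\mathbb R^m$ be the subspaces associated with its order of calls. There is a random variable $\eta\in[0,1]$ with $\mathbb E\eta\le mn/D$ such that*

$$
\mathbb E\|\hat x-U\bar x_\star\|^2\ge\mathbb E\big[\mathbf 1_{\{\tau\le n\}}\operatorname{dist}(x_\star,K_\tau)^2\,(1-\eta)\big].
$$

*Proof.* We follow the first $n$ calls, appending dummy calls if the method stops earlier. We construct increasing $\sigma$-fields $\mathcal F_k$, which contain the seed and the first $k$ answers, and subspaces $W_k$ with $\dim W_k\le2k$. They will have the following property.

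$(\ast)$ The subspace $W_k$ and the restriction $U|_{W_k}$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the restriction $U|_{W_k^\perp}$ is a uniformly distributed isometry onto $(UW_k)^\perp$.

We use a standard consequence of the invariance of Haar measure. A uniform isometry sends a fixed unit vector to a uniform unit vector. Given that image, it restricts to a uniform isometry between the two orthogonal complements. The same holds for its inverse. Thus $(\ast)$ is preserved if we reveal the image or preimage of a known vector and enlarge the subspace accordingly.

*Step 1: revealing the rotation.* Let $\mathcal F_0$ be generated by the seed, and let $W_0=\{0\}$. The $k$-th call $(c_k,\gamma_k,z_k)$ is $\mathcal F_{k-1}$-measurable. Choose an $\mathcal F_{k-1}$-measurable unit vector $y_k\perp UW_{k-1}$ such that $z_k\in UW_{k-1}+\mathbb Ry_k$.

Reveal $\zeta_k=U^\top y_k$. Given $\mathcal F_{k-1}$, this vector is uniform on the unit sphere of $W_{k-1}^\perp$. Now $U^\top z_k\in W_{k-1}+\mathbb R\zeta_k$ is known, and so is

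$$
X_k=\bar P_{c_k}U^\top z_k+\gamma_k\bar b_{c_k}.
$$

Next reveal $UX_k$, which determines the answer by (3). Finally, reveal a fresh standard Gaussian $\Gamma_k'\in\mathbb R^d$, independent of everything else. These revelations, together with $\mathcal F_{k-1}$, generate $\mathcal F_k$. Property $(\ast)$ holds with

$$
W_k=W_{k-1}+\mathbb R\zeta_k+\mathbb RX_k .
$$

*Step 2: a Gaussian representation.* Put

$$
\Gamma_k=\Pi_{W_{k-1}}\Gamma_k'+\|\Pi_{W_{k-1}^\perp}\Gamma_k'\|\,\zeta_k .
$$

This vector is $\mathcal F_k$-measurable and is standard Gaussian given $\mathcal F_{k-1}$. Hence $\Gamma_1,\dots,\Gamma_n$ are independent standard Gaussian $m\times D$ matrices. Almost surely, $\zeta_k\in W_{k-1}+\mathbb R\Gamma_k$.

Let $Y\subseteq\mathbb R^D$ be the span of the $mn$ rows of these matrices, and set $\eta=\|\Pi_Y\omega\|^2$. The law of $Y$ is rotation invariant, so $\mathbb E\eta\le mn/D$.

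*Step 3: distance to the revealed subspace.* Let $Z$ be the space of $m\times D$ matrices whose rows lie in $Y$. It contains every $\Gamma_k$ and is invariant under $\bar P_0$ and $\bar P_1$. We claim that, almost surely,

$$
W_k\subseteq K_k\omega^\top+Z .
$$

This holds for $k=0$. If it holds for $k-1$, then $\zeta_k$ and $U^\top z_k$ lie in $K_{k-1}\omega^\top+Z$. Hence $X_k\in K_k\omega^\top+Z$, which proves the claim.

The orthogonal projector $X\mapsto\Pi_{K_k^\perp}X\,\Pi_{Y^\perp}$ therefore vanishes on $W_k$. Applying it to $\bar x_\star$ gives

$$
\operatorname{dist}(\bar x_\star,W_k)^2\ge\operatorname{dist}(x_\star,K_k)^2(1-\eta).\tag{6}
$$

*Step 4: the output.* Let $0\le k\le n$. The event $\{\tau=k\}$ and the output on that event are $\mathcal F_k$-measurable. By $(\ast)$, so is $U\Pi_{W_k}\bar x_\star$. The remaining part $U\Pi_{W_k^\perp}\bar x_\star$ has conditional mean zero and norm $\operatorname{dist}(\bar x_\star,W_k)$. Consequently,

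$$
\mathbb E\big[\mathbf 1_{\{\tau=k\}}\|\hat x-U\bar x_\star\|^2\big]\ge\mathbb E\big[\mathbf 1_{\{\tau=k\}}\operatorname{dist}(\bar x_\star,W_k)^2\big].
$$

Apply (6) and sum over $k$. ∎

*Proof of Theorem 3.* Theorem 1 gives all the upper bounds. For the lower bounds, we apply Lemma 3 to instances from Theorem 2, so $m=2n$. The worst-case error of a method is at least its average over $U$. A budget that holds on every instance also holds after averaging.

**Part (a).** Take $n=M$, $J_0=\sigma$, and $J_k=\rho_k$ for $1\le k\le M$. Then (5) gives

$$
R^2=\sigma+\frac\mu2+(M-1)\mu=\rho_M .
$$

If $\tau\le M$, then $\operatorname{dist}(x_\star,K_\tau)^2\ge1/\rho_M$. Hence

$$
\frac{\mathbb E\|\hat x-U\bar x_\star\|^2}{R^2}\ge\frac{1-2M^2/D}{\rho_M^2}.
$$

Let $D\to\infty$.

**Parts (b) and (c).** Let $n\ge4+2/\mu$, and use the notation of Lemma 1. Since $(n+1)\mu>1+\mu>\rho_1$, we have $a_1=\rho_1$. Thus $\rho_k=\mu(k+\alpha)$ and $\rho_j=\mu p$. Define the strictly increasing sequence

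$$
J_0=\frac{\sigma}{\lambda\rho_j},\qquad J_k=\frac{\rho_k}{\lambda\rho_j}\quad(1\le k\le j),\qquad J_k=\frac1{n+1-k}\quad(j\le k\le n).
$$

Both formulas give $J_j=1/\lambda$. By (5),

$$
R^2=\lambda\rho_j\Big(\sigma+\frac\mu2+(j-1)\mu\Big)+\mu^2\sum_{i=1}^{\lambda-1}i(i+1)=\mu^2\Psi .
$$

We next show that the errors $1/J_k$ lie above a straight line:

$$
1/J_k\ge n+1-k\qquad(0\le k\le n).\tag{7}
$$

For $k\ge j$, this is an equality. For $k=j-i$ with $1\le i<j$, it reads $\lambda p/(p-i)\ge\lambda+i$. This holds because $p-\lambda\le1$ and

$$
\lambda p-(\lambda+i)(p-i)=i(i+\lambda-p)\ge0 .
$$

For $k=0$, it reads $\lambda p/(p-j+\frac12)\ge\lambda+j$. Here

$$
\lambda p-(\lambda+j)(p-j+\tfrac12)=j(j+\lambda-p)-\frac{n+1}2\ge j(j-1)-\frac{n+1}2 .
$$

From $p>\lambda-1$ and $n\ge4+2\alpha$, we get $2j>n-\alpha\ge n/2+2$. Hence $j\ge3$ and $j(j-1)\ge2j>(n+1)/2$. This proves (7).

By Theorem 2 and (7),

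$$
\mathbf 1_{\{\tau\le n\}}\operatorname{dist}(x_\star,K_\tau)^2(1-\eta)\ge\max\{n+1-\tau,0\}(1-\eta)\ge n+1-\tau-(n+1)\eta .
$$

Take expectations, use Lemma 3 and $\mathbb E\tau\le M$, and let $D\to\infty$. For every real $M\ge0$, we obtain

$$
\mathcal E_{\rm avg}(M)\ge\frac{n+1-M}{\mu^2\Psi}.\tag{8}
$$

At $M=M_n$, the right-hand side equals $1/B_n$ by Lemma 1. This proves (b).

For (c), take $M=2N$ and $n=3N-1\ge4+2/\mu$. Lemma 1 gives $\Psi\le T^3/6$ and $\mu T\le1+3N\mu$. Substituting these into (8) gives the stated lower bound. ∎

### 3.4 Separation from deterministic methods

Fact 1 and Theorem 3(c) show that $\mathcal E_{\rm avg}(2N)/\mathcal E_{\rm det}(2N)\to8/9$. With a budget that holds on every run, the leading constant remains $4$, but randomization still gives a strict gain.

**Proposition 1.** *For every integer $M\ge2$,*

$$
\mathcal E_{\rm det}(M)\ge\big(\sqrt{1+\mu^2}+(M-1)\mu\big)^{-2}>\mathcal E_{\rm fix}(M).
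$$

*Proof.* Fix a deterministic method on $\mathbb R^{MD}$. Let $\phi_c$ be the function it calls first from $(0,0)$; if it makes no call, choose either $c$. Put $\sigma_c=\sqrt{1+\mu_c^2}$. Apply Lemma 2 with $L=M-1$, $\nu=\mu$, $t^2=1/\sigma_c$, and $q_i^2=\mu$. Set

$$
P_c=\tfrac12(I+S),\quad b_c=0,\qquad P_{1-c}=\tfrac12(I+G),\quad b_{1-c}=b,\qquad u_\star=(-1)^c(\mu_cx_\star-v).
$$

Condition (4) follows from Lemma 2(i).

The first call gives $K_1=\{0\}=H_0$. By Lemma 2(ii), both $G$ and $S$ map $H_{\ell-1}$ into $H_\ell$. Since $b\in H_1$, it follows that $K_\tau\subseteq H_{M-1}$. Moreover,

$$
R^2=\sigma_c+(M-1)\mu=\operatorname{dist}(x_\star,H_{M-1})^{-2}.
$$

Apply Lemma 3 with $m=n=M$, use $\sigma_c\le\sqrt{1+\mu^2}$, and let $D\to\infty$. This gives the first inequality. The second follows from Theorem 3(a), because $\rho_M=\rho_1+(M-1)\mu$ and $\rho_1^2=1+\mu\rho_1>1+\mu^2$. ∎

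## 4 Numerical comparison of the guarantees

The table evaluates the denominator $B$ of each guarantee $R^2/B$ at $\mu=3/2$, so larger values are better. The entries come from the formulas above, not from experiments. The deterministic limit is the value $(1+2N\mu)^2$ from Fact 1. The tent has length $3N-1$.

| Budget $2N$ | FDR | Deterministic limit [6] | RFDR, ramp | RFDR, tent | $\mathbb E\tau$ for the tent |
|---|---|---|---|---|---|
| 6 | 82 | 100 | 90.25 | 96.25 | 5.87 |
| 20 | 901 | 961 | 930.25 | 1033 | 19.88 |
| 200 | 90001 | 90601 | 90300.25 | 101473 | 199.89 |

## 5 Conclusion

When proximal calls are counted in expectation, the optimal leading constant for (1) is $9/2$ rather than $4$. It is attained by a tent schedule with a random stopping time. When the budget $M$ must hold on every run, the randomized minimax error is exactly $1/\rho_M^2$, and a single method attains it for all $M$.

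Our guarantees concern the mean squared error, and our lower bounds become sharp as the dimension grows. In Theorem 3(a), the relative loss in dimension $d=2MD$ is at most $4M^3/d$, whereas the deterministic bound of [6] needs only a dimension linear in $M$. We do not know whether linear dimension suffices for the optimal leading constants of randomized methods.

## Appendix A. Leading constants for the tent schedule

*Proof of Lemma 1.* Since $\mu<a_1\le\rho_1<1+\mu$, we have $0<\alpha<1/\mu$. Also,

$$
a_k/\mu=\min\{k+\alpha,\ n+2-k\}\qquad(1\le k\le n+1).
$$

This is immediate if $a_1=\rho_1$. Otherwise $a_1=(n+1)\mu$, and both sides equal $n+2-k$.

The index $j$ exists because $1+\alpha\le n+1$. Its definition gives $p\le\lambda+1$. If $j<n$, maximality gives $p>\lambda-1$. If $j=n$, then $\lambda=1$ and the same inequality is trivial.

The weights are

$$
\frac{\beta_k}{\mu^2}=\begin{cases}0,&k<j,\\ p^2-(\lambda-1)^2,&k=j,\\ 4(n+1-k),&j<k\le n.\end{cases}
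$$

Summing them gives

$$
B_n/\mu^2=p^2-(\lambda-1)^2+2\lambda(\lambda-1)=p^2+\lambda^2-1\ge T^2/2-1 .
$$

Similarly,

$$
\frac{B_n(n+1-M_n)}{\mu^2}=\sum_{k=1}^n\frac{\beta_k}{\mu^2}(n+1-k)=\lambda\big(p^2-(\lambda-1)^2\big)+4\sum_{i=1}^{\lambda-1}i^2=\Psi .
$$

Finally, $|p-\lambda|\le1$ and $\lambda\ge1$ give

$$
3\Psi-T(p^2+\lambda^2-1)=p\big(1-(p-\lambda)^2\big)\ge0,\qquad 6\Psi=T^3-(p-\lambda)^3-2\lambda\le T^3 .
$$

These are the two remaining inequalities. ∎
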